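# The Price of Eliciting Worst-Case Properties on Imprecise Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elicitable property $\gamma$ of a distribution has a natural extension to an imprecise probability (IP): its worst-case value over the IP. Upper conditional probabilities, worst-case quantiles and worst-case expectiles are examples. We determine how accurately such values can be learned by minimax risk minimization. For the best $[0,1]$-valued loss, over arbitrary report spaces, accuracy $\varepsilon$ requires solving the minimax problem to tolerance $\exp(-(K(\gamma)+o(1))/(2\varepsilon))$, and this tolerance suffices. The constant $K(\gamma)$ is explicit. It vanishes only for transformed expectations, where a tolerance of order $\varepsilon^2$ is enough. For upper conditional probabilities we also determine the benefit of adaptivity. With $n$ successive minimax problems the optimal tolerance is $\exp(-\Theta(\varepsilon^{-1/n}))$, and a polynomial tolerance takes $\Theta(\sqrt{\log(1/\varepsilon)})$ problems.

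## 1 Motivation: How accurately can a worst-case property be "minimax-learned"?

Means, quantiles, expectiles and conditional probabilities can all be obtained by minimizing an expected loss. The minimization need not be exact. Under mild conditions, an excess risk of order $\varepsilon^2$ still determines the property to within $\varepsilon$.

Multi-distribution learning and distributionally robust optimization minimize the largest risk over a set $\mathcal P$ of distributions. Bailie and Derr [BD25] ask which attributes of $\mathcal P$ can be obtained in this way. They give necessary conditions, ask whether these are sufficient, and observe that the largest entropic risk over $\mathcal P$ is elicitable.

It is natural to try to extend that example to the largest value $\bar\gamma(\mathcal P)=\sup_{P\in\mathcal P}\gamma(P)$ of any elicitable property $\gamma$. This IP-property satisfies all four conditions of [BD25, Proposition 1]. For learning, a good approximation would already be enough. We therefore ask:

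> **What does it cost to "minimax-learn" a worst-case value to accuracy $\varepsilon$?**

Let $\delta_\gamma(\varepsilon)$ be the largest excess minimax risk that still guarantees accuracy $\varepsilon$, optimized over all $[0,1]$-valued losses and all ways of decoding their reports. Our main result (Corollary 1) states that, for regular $\gamma$,
$$
\lim_{\varepsilon\to0}\,2\varepsilon\log\frac1{\delta_\gamma(\varepsilon)}=\int\left(\frac{\sqrt{M(\theta)}-\sqrt{m(\theta)}}{\sqrt{M(\theta)}+\sqrt{m(\theta)}}\right)^{2}d\theta .
$$
The ratio $M(\theta)/m(\theta)$ compares the widest and the narrowest gap between neighbouring level sets of $\gamma$. Unless the level sets are parallel, the tolerance is exponentially small. The lower bound needs only IPs with two elements. We then show how much can be recovered by solving several minimax problems in sequence, and close with open questions.

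## 2 Related work

Property elicitation and identification functions go back to [Osb85]; see also [Gne11, Ste+14]. We work in the framework of [BD25], which builds on [GD04]. Scoring rules for IPs are studied in [FW24, SCM25, Sch+25], and worst-case versions of elicitable risk measures in [Rig18]. Our tolerance is a minimax analogue of the calibration function of a surrogate loss [Ste07], optimized over the loss.

The closest mathematical precedent is the concavification problem of utility theory [dF49, Fen53, CR17]. A function with flat, non-parallel level sets has no strictly increasing concave transformation [Aum75, Mon10, Ren13], although convex preferences can be approximated by concavifiable ones [Kan74]. Bayes risks are concave, so the qualitative part of our result is an elicitation counterpart of these facts. Our contribution is the rate, its exact constant and its dependence on adaptivity. We know of no earlier rate of this kind in either literature.

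Our loss uses exponential weights, as is customary in concavification. It also uses the device of [FK21] for eliciting a minimizer together with the minimum value.

Upper conditional probabilities are usually computed by iterative root finding [Din67, Wal91]. Optimal root finding for convex or concave functions is studied in [GJ59, Root26]. Those works query the function at chosen points, whereas one of our queries may be any bounded minimax problem. Our adaptive lower bound uses a resisting oracle in the sense of [NY83].

## 3 Background: Regular properties of probabilities

Fix a measurable space $\mathcal Z$ and a convex set $\mathbb P$ of probabilities on it.

**Definition 1 (Regular property).** Let $\gamma:\mathbb P\to\mathbb R$ be bounded, with $a=\inf\gamma<b=\sup\gamma$, and put $J=[a-1,b+1]$. We call $\gamma$ *regular* if there are a bounded measurable $V:J\times\mathcal Z\to\mathbb R$, a finite set $N\supseteq\{a,b\}$ and constants $0<w_0\le w_1$ such that $v(\theta,P)=\mathbb E_{Z\sim P}[V(\theta,Z)]$ satisfies:

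- **(R1)** $v(\gamma(P),P)=0$ for all $P\in\mathbb P$.
- **(R2)** $v(\cdot,P)$ is continuous. Outside $N$ it is differentiable, with $w(\theta,P):=-\partial_\theta v(\theta,P)\in[w_0,w_1]$.
- **(R3)** The functions $w(\cdot,P)$, $P\in\mathbb P$, are equicontinuous on compact subsets of $(a,b)\setminus N$.

Both $v(\theta,\cdot)$ and $w(\theta,\cdot)$ are affine, and $v(\theta,P)$ has the sign of $\gamma(P)-\theta$. The bounded loss $-\int_a^\theta V(t,z)\,dt$ elicits $\gamma$, with excess risk at least $w_0(\theta-\gamma(P))^2/2$.

**Definition 2 (The constant $K$).** For $0<m\le M$ put
$$\kappa(m,M)=\left(\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m}\right)^2 .$$
For $\theta\in(a,b)\setminus N$, let $m(\theta)$ and $M(\theta)$ be the infimum and supremum of $w(\theta,P)$ over the level set $\{\gamma=\theta\}$. Define
$$\kappa_\gamma(\theta)=\kappa(m(\theta),M(\theta)),\qquad K(\gamma)=\int_a^b\kappa_\gamma(\theta)\,d\theta .$$

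The number $\sqrt\kappa=\tanh(\frac14\log\frac Mm)$ is Birkhoff's contraction coefficient [Bir57]. The next lemma shows that $K$ is well defined.

**Lemma 1 (Changing levels).** *Let $I\subset(a,b)\setminus N$ be compact, and let $P_\pm\in\mathbb P$ satisfy $\gamma(P_-)<\min I$ and $\gamma(P_+)>\max I$. There is a constant $C$ such that, for all $t\in I$ and $P\in\mathbb P$, some mixture $P'$ of $P$ with $P_+$ or $P_-$ satisfies*
$$\gamma(P')=t,\qquad |w(t,P')-w(t,P)|\le C|\gamma(P)-t| .$$
*Moreover, $m$ and $M$ are continuous on $(a,b)\setminus N$.*

*Proof.* If $\gamma(P)\ne t$, choose the one of $P_\pm$ at which $v(t,\cdot)$ has sign opposite to $v(t,P)$. Mixing it in with weight at most $w_1|\gamma(P)-t|/(w_0|\gamma(P_\pm)-t|)$ gives $v(t,P')=0$. The estimate follows because $w(t,\cdot)$ is affine and bounded. Combined with (R3), it gives continuity of $m$ and $M$. ∎

**Example 1 (Conditional probability).** Let $\mathcal Z=\{1,2,3\}$, with coordinates $u=P(\{1,2\})$ and $y=P(\{1\})$. Fix $\beta\in(0,1)$, and let $\mathbb P=\{u\ge\beta\}$ and $\gamma(P)=y/u=P(Z=1\mid Z\neq3)$. We can take $v(\theta,P)=y-\theta u$. Then $w=u$ and $K(\gamma)=\kappa(\beta,1)$.

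## 4 Approximately elicitable IP-properties via minimax

An IP is a non-empty set $\mathcal P\subseteq\mathbb P$. A loss is a map $\ell:\mathcal R\times\mathcal Z\to\mathbb R$ with finite risks $g_r(P)=\mathbb E_{Z\sim P}[\ell(r,Z)]$, where $\mathcal R$ is any set of reports. A report is *$\delta$-optimal* for $\mathcal P$ if it minimizes $\sup_{P\in\mathcal P}g_r(P)$ up to an additive $\delta$. For $\delta=0$ it is *optimal*.

**Definition 3 (Approximate elicitation).** A loss $\ell$ and a link $\psi:\mathcal R\to\mathbb R$ *$(\varepsilon,\delta)$-elicit* $\bar\gamma$ on a family of IPs if each $\mathcal P$ in the family has an optimal report, and
$$|\psi(r)-\bar\gamma(\mathcal P)|\le\varepsilon\quad\text{for every $\delta$-optimal report } r .$$
The *tolerance* $\delta_\gamma(\varepsilon)$ is the supremum of the $\delta$ for which this is possible on all IPs with $0\le\ell\le1$.

Elicitability in the sense of [BD25] is the case $\varepsilon=\delta=0$ with the identity link.

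**Remark 1.** Put $\bar v(\theta)=\sup_{P\in\mathcal P}v(\theta,P)$. Its difference quotients lie in $[-w_1,-w_0]$, and its unique zero is $\bar\gamma(\mathcal P)$. Hence, for finite $\mathcal Z$ and closed $\mathbb P$, the value $\bar\gamma$ is invariant under closed convex hulls. Its level sets are closed under convex combinations and unions of IPs, and its precise restriction is elicitable. These are the four conditions of [BD25, Proposition 1].

**Remark 2.** We do not use the reduction to a distribution of maximal Bayes risk [BD25, Proposition 2], because it needs randomized reports or some other convexity assumption. For instance, take two outcomes and the loss vectors $(0,1)$, $(1,0)$ and $(0.6,0.6)$. The last is minimax for the whole simplex, but Bayes for no distribution. Our lower bounds cover such losses too.

### 4.1 A necessary condition in the plane

Suppose $(\ell,\psi)$ $(\varepsilon,\delta)$-elicits $\bar\gamma$ on IPs with at most two elements. For each $P$, choose an optimal report $r$ for $\{P\}$ and write $g_P$ for its risk. Then
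$$
g_P(P)\le g_Q(P),\qquad\text{and}\qquad \gamma(Q)>\gamma(P)+2\varepsilon\ \Longrightarrow\ g_P(Q)>g_P(P)+\delta. \tag{1}
$$
The first statement is optimality. For the second, if $g_P(Q)\le g_P(P)+\delta$, then $r$ is $\delta$-optimal for $\{P,Q\}$. Hence $\gamma(Q)\le\psi(r)+\varepsilon\le\gamma(P)+2\varepsilon$.

These constraints force the slopes of the risks to decay exponentially. Write $[u,x]$ for the point $(u,y)=(u,ux)$ of the plane.

**Lemma 2 (Decay of slopes).** *Let $0<m<M$, $T\ge1$ and $\delta\ge0$. Put*
$$\sigma=\sqrt{M/m},\qquad \kappa=\kappa(m,M),\qquad u_1=\frac{2\sigma m}{1+\sigma},\qquad u_2=\sigma u_1,$$
*and $S=\{[u_i,x]: i\in\{1,2\},\ 0\le x\le T-1\}$. Suppose each $p\in S$ carries an affine function $g_p$, with $y$-coefficient $s_p$, such that:*

- **(P1)** *$g_p(p)\le g_q(p)$ for all $p,q\in S$.*
- **(P2)** *$g_p([u,x+1])>g_p(p)+\delta$ for all $p=[u_i,x]\in S$ and $u\in[m,M]$.*

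*Then all $s_p$ are positive, and*
$$\frac{\max_p s_p}{\min_p s_p}\ge \frac{e^{\kappa T-3\sigma-5}}{T}.$$
*If also $0\le g_p\le1$ on the trapezoid $\Omega=\{[u,x]:m\le u\le M,\ 0\le x\le T\}$, then $\delta\le e^{-\kappa T+3\sigma+5}$.*

*Proof.* For $p=[u_i,x]$ there is a number $\lambda_p$ with
$$g_p([u,x'])=g_p(p)+s_p\,u\,(x'-x)+\lambda_p(u-u_i). \tag{2}$$
Note that $m/(u_1-m)=M/(M-u_2)=\kappa^{-1/2}$. Applying (P2) at $u=u_i$, $u=m$ and $u=M$ therefore gives
$$u_is_p>\delta,\qquad |\lambda_p|\le\kappa^{-1/2}s_p. \tag{3}$$

Set $F_i(x)=g_p(p)$ and $F_i'(x)=u_is_p$ for $p=[u_i,x]$. By (P1), $F_i$ is concave with supergradient $F_i'$ on all of $[0,T-1]$. It is therefore increasing and bi-Lipschitz. The extremes $s_{\max},s_{\min}$ of $s_p$ are attained at endpoints.

Put $k=\sigma+1$, so that $\kappa^{-1/2}(u_2-u_1)=ku_1$. From (P1), (2) and (3),
$$
\begin{aligned}
F_2(x')&\le F_1(x)+F_1'(x)\,\big(\sigma(x'-x)+k\big),\\
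F_1(x)&\le F_2(x')+F_2'(x')\,(x-x'+k)/\sigma .
\end{aligned}\tag{4}
$$
In particular, $F_2(x-k)\le F_1(x)$ and $F_1(x-k)\le F_2(x)$.

The slope bound is trivial if $T\le3k+2=3\sigma+5$, so assume otherwise. Subtract a common constant from $F_1,F_2$ so that $F_1(T-1-k)=0$. Let $x_0=k$ and $x_1=T-2-2k$. Then $F_1(0)\le F_2(x_0)$ and $F_2(x_1+1)\le0$, so
$$-F_2(x_0)\le Tu_1s_{\max},\qquad -F_2(x_1)\ge u_2s_{\min}. \tag{5}$$

Define $z_0<z_1$ by $F_2(x_j)=-\sigma e^{-z_j}$. For $z\in[z_0,z_1]$, define $X_1(z)$ and $X_2(z)$ by
$$F_1(X_1(z))=-e^{-z},\qquad F_2(X_2(z))=-\sigma e^{-z}.$$
The first equation is solvable because $F_1(0)\le-\sigma e^{-z_0}\le-e^{-z}<0$. Both functions are Lipschitz. Almost everywhere, $X_1'=e^{-z}/F_1'(X_1)$ and $X_2'=\sigma e^{-z}/F_2'(X_2)$.

Substituting $x=X_1$ and $x'=X_2$ in (4) gives
$$\sigma(X_1-X_2)\le k+(\sigma-1)X_1',\qquad (\sigma-1)X_2'\le X_1-X_2+k .$$
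Eliminating $X_1-X_2$ yields $(\sigma-1)(\sigma X_2'-X_1')\le k^2$. On $[z_0,z_1]$, the function $X_2$ increases by $T-3k-2$, and $X_1$ by at most $T$. Integration gives
$$z_1-z_0\ge\frac{(\sigma-1)\big(\sigma(T-3k-2)-T\big)}{k^2}\ge\kappa T-3\sigma-5 .$$
By (5), $e^{z_1-z_0}\le Ts_{\max}/s_{\min}$, which proves the slope bound.

Finally, $s_{\min}>\delta/u_2$ by (3). If $0\le g_p\le1$ on $\Omega$, then $s_{\max}\le1/(u_2T)$. The bound on $\delta$ follows. ∎

**Example 2.** In Example 1, let $2\varepsilon<h\le1$. In the coordinates $(u,y/h)$, the domain $\mathbb P$ is the trapezoid $\Omega$ with $T=1/h$, and (1) gives (P1) and (P2). Letting $h\downarrow2\varepsilon$ shows
$$\delta_\gamma(\varepsilon)\le\exp\Big(-\frac{\kappa(\beta,1)}{2\varepsilon}+\frac3{\sqrt\beta}+5\Big).$$
Suppose the conditioning event has probability at least $\beta=1/25$ and we want accuracy $\varepsilon=10^{-3}$. Then every loss needs a tolerance below $e^{-200}$.

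### 4.2 A lower bound for all regular properties

Near a level set, a regular property resembles Example 1. We apply Lemma 2 in many short windows and multiply the decay factors.

**Proposition 1 (Lower bound).** *Let $\gamma$ be regular. Suppose $(\ell,\psi)$ $(\varepsilon,\delta)$-elicits $\bar\gamma$ on IPs with at most two elements.*

1. *If $0\le\ell\le1$, then $\delta\le\exp\big(-(K(\gamma)-o(1))/(2\varepsilon)\big)$ as $\varepsilon\to0$, uniformly in $\ell$ and $\psi$.*
2. *If $K(\gamma)>0$, then $\varepsilon>0$, even if $\ell$ is unbounded and $\delta=0$.*

*Proof.* **Step 1: a finite-dimensional domain.** Fix $\eta>0$. Choose a finite union $I\subset(a,b)\setminus N$ of compact intervals with $\int_I\kappa_\gamma\ge K(\gamma)-\eta$. Choose $P_\pm$ as in Lemma 1.

At each point of a finite grid in $I$, choose two distributions on that level which nearly attain $m$ and $M$. Let $\mathbb P_0$ be the convex hull of these distributions and $P_\pm$. Shrink $\mathbb P_0$ slightly towards a relative interior point to obtain $\mathbb P_1$, and let $Q_\pm$ be the images of $P_\pm$.

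A slight shrinkage changes $v$, $w$ and $\gamma$ uniformly little. By (R3) and Lemma 1 applied with $Q_\pm$, sufficiently fine choices ensure the following:

- We have $\gamma(Q_-)<\min I$ and $\gamma(Q_+)>\max I$.
- For each $t\in I$, the set $\mathbb P_1\cap\{\gamma=t\}$ contains a segment on which $w(t,\cdot)$ has range $[m_t,M_t]$, with $\kappa(m_t,M_t)\ge\kappa_\gamma(t)-\eta$.

Let $\mathbb P_2$ be a homothetic copy strictly between $\mathbb P_1$ and $\mathbb P_0$. Put $e=P_+-P_-$, and norm the direction space of $\mathbb P_0$ so that $\|e\|=1$. Constants $c,C,C_1>0$ below depend only on these choices, and $\varepsilon>0$ is sufficiently small.

Extend risks and $v(t,\cdot)$ linearly to the span of $\mathbb P_0$. On $\mathbb P_0$, the property takes values in $[\gamma(P_-),\gamma(P_+)]$. For $t$ in that interval, $c\le v(t,e)\le C$.

**Step 2: comparing slopes.** For $Q\in\mathbb P_2$ put $s(Q)=g_Q(e)$ and $t=\gamma(Q)$. There is a fixed $r_0\in(0,1]$ such that $Q+d\in\mathbb P_0$ whenever $\|d\|\le r_0$. If also $v(t,d)>2w_1\varepsilon$, then $\gamma(Q+d)>t+2\varepsilon$, so (1) gives $g_Q(d)>\delta$.

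Taking $d=r_0e$ shows that $s(Q)>\delta\ge0$. Next take $d=C\varepsilon e\pm d_0$, where $v(t,d_0)=0$ and $\|d_0\|=r_0/2$. This shows that $|g_Q(d_0)|\le C\varepsilon s(Q)$. Decomposing an arbitrary direction $d$ along $e$ and the kernel of $v(t,\cdot)$, we obtain
$$\Big|g_Q(d)-s(Q)\frac{v(t,d)}{v(t,e)}\Big|\le C\varepsilon\, s(Q)\|d\|. \tag{6}$$

Let $P,Q\in\mathbb P_2$ with $\Delta=\gamma(Q)-\gamma(P)>0$. By (1), $g_Q(Q-P)\le g_P(Q-P)$. Moreover, $v(\gamma(Q),Q-P)\ge w_0\Delta$ and $v(\gamma(P),Q-P)\le w_1\Delta$. So (6) gives $s(Q)(c\Delta-C\varepsilon)\le Cs(P)(\Delta+\varepsilon)$, and hence
$$\gamma(Q)-\gamma(P)\ge C_1\varepsilon\ \Longrightarrow\ s(Q)\le C_1s(P). \tag{7}$$

**Step 3: one window.** Fix $T\ge1$ and put $h=2(1+\eta)\varepsilon$. Let $t\in I$ with $m_t<M_t$. Parametrize the segment from Step 1 affinely as $P_t(u)$, with $w(t,P_t(u))=u$. Define the affine map
$$\Phi(u,y)=P_t(u)+\frac{hy}{v(t,e)}\,e .$$
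For small $\varepsilon$, it sends the trapezoid $\Omega$ with parameters $m_t,M_t,T$ into $\mathbb P_2$.

At $P=\Phi([u,x])$ we have $v(t,P)=hux$ and $w(t,P)=u+O(h)$. Since $v(t,P)=\int_t^{\gamma(P)}w(\theta,P)\,d\theta$, conditions (R2) and (R3) give
$$\gamma(\Phi([u,x]))=t+hx+o(h),$$
uniformly in $t,u,x$. Thus (1) implies (P1) and (P2) for the functions $g_{\Phi(p)}\circ\Phi$. Their $y$-coefficients are $hs(\Phi(p))/v(t,e)$.

As $\sigma^2\le w_1/w_0$, Lemma 2 provides $Q_t,Q_t'\in\mathbb P_2$, with levels in $[t-o(h),\,t+hT+o(h)]$, such that
$$s(Q_t')\le CT\,e^{-(\kappa_\gamma(t)-\eta)T}s(Q_t), \tag{8}$$
where $C\ge1$. If $m_t=M_t$, then $\kappa_\gamma(t)\le\eta$, and (8) holds with $Q_t=Q_t'$ any point of the segment.

**Step 4: all windows.** Fill each component of $I$ with points spaced $h(T+C_1+1)$ apart, and list all these points as $t_1<\dots<t_n$. Apply (7) and (8) alternately along the sequence
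$$Q_-,\ Q_{t_1},\ Q'_{t_1},\ \dots,\ Q_{t_n},\ Q'_{t_n},\ Q_+ .$$
Taking logarithms gives a Riemann sum, so
$$2\varepsilon\log\frac{s(Q_-)}{s(Q_+)}\ \ge\ \frac{T\int_I(\kappa_\gamma-\eta)-|I|\log(CT)}{(1+\eta)(T+C_1+1)}-o(1). \tag{9}$$
The fraction on the right is arbitrarily close to $K(\gamma)$ if we take first $\eta$ small and then $T$ large.

If $0\le\ell\le1$, then $s(Q_-)\le1$ and $s(Q_+)>\delta$. This proves the first statement.

For the second, an exact loss satisfies (1) for every $\varepsilon>0$, with the same functions $g_P$. The left side of (9) then tends to zero, which forces $K(\gamma)=0$. ∎

### 4.3 A matching loss

The optimal exponent is attained with two-dimensional reports.

**Proposition 2 (Upper bound).** *For regular $\gamma$, we have $\delta_\gamma(\varepsilon)\ge\exp\big(-(K(\gamma)+o(1))/(2\varepsilon)\big)$.*

*Proof.* **Step 1: the loss.** Fix $\eta\in(0,\frac12)$. Choose an open $U\supseteq N$ and continuous functions $k:J\to(0,\infty)$ and $\mu:J\to[w_0,w_1]$ such that:

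- On $[a,b]\setminus U$, we have $k\ge\kappa_\gamma/(1-\eta)$ and $\sqrt\mu=2/(m^{-1/2}+M^{-1/2})$.
- On $U\cap J$, we have $k\ge5w_1/(\eta w_0)$.
- We have $\int_Jk\le K(\gamma)/(1-\eta)+\eta$.

This is possible by Lemma 1, since $U$ can have arbitrarily small length.

Put $h=2\varepsilon$ and $\Lambda(\theta)=h^{-1}\int_{a-1}^\theta k$. For reports $(\theta,\rho)\in J\times[0,1]$, define
$$\ell((\theta,\rho),z)=(1+\eta)\rho^\eta e^{-\Lambda(\theta)}\Big(V(\theta,z)-h\frac{\mu(\theta)}{k(\theta)}\Big)+\eta\rho^{1+\eta}.$$
Let $\hat u$ be $k(\theta)\rho e^{\Lambda(\theta)}/h$, clipped to $[w_0,w_1]$. The link is
$$\psi(\theta,\rho)=\theta+h\Big(\frac{\mu(\theta)-\hat u}{k(\theta)\hat u}+\frac{1-\eta}2\Big).$$

We claim that this pair $(\varepsilon,\delta)$-elicits $\bar\gamma$ for small $\varepsilon$, with $\delta=h^3e^{-(1+\eta)\Lambda(b+1)}$. The loss is bounded uniformly for $\varepsilon\le1$. So the proposition follows from the claim by rescaling the loss to $[0,1]$ and letting $\eta\to0$.

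**Step 2: nearly optimal reports.** Fix an IP $\mathcal P$, and put $t=\bar\gamma(\mathcal P)$ and
$$G(\theta)=e^{-\Lambda(\theta)}\big(\bar v(\theta)-h\mu(\theta)/k(\theta)\big).$$
The worst-case risk is $(1+\eta)\rho^\eta G(\theta)+\eta\rho^{1+\eta}$. It is continuous, so optimal reports exist.

Put $\varphi_h(x)=\bar v(t+hx)/h$ and $G_h(x)=e^{\Lambda(t)}G(t+hx)/h$. By Remark 1, there are constants $c,C>0$, independent of $h$ and $\mathcal P$, with
$$G_h(0)\le-c,\qquad G_h(x)>0\ \ (x<-C),\qquad |G_h(x)|\le C(1+x)e^{-cx}\ \ (x\ge0). \tag{10}$$
Also $G_h$ is uniformly bounded on $[-C,0]$. Hence $G_*:=-\min G$ is of exact order $he^{-\Lambda(t)}$. In particular, $G_*\le1$ for small $h$, and $\delta=o(G_*^{1+\eta})$.

The minimax risk is $-G_*^{1+\eta}$. With $q=\rho/G_*$, the excess risk divided by $G_*^{1+\eta}$ is
$$(1+\eta)q^\eta\big(1+G(\theta)/G_*\big)+\big(\eta q^{1+\eta}-(1+\eta)q^\eta+1\big).$$
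Both terms are non-negative. The second decreases strictly to zero on $[0,1]$ and increases strictly afterwards. Thus $\delta$-optimal reports satisfy, uniformly in $\mathcal P$,
$$\rho/G_*\to1,\qquad G(\theta)/G_*\to-1. \tag{11}$$

**Step 3: a limiting problem.** Suppose the claim fails. Then there is a sequence $\varepsilon\to0$, with IPs and $\delta$-optimal reports, such that $|\psi(\theta,\rho)-t|>h/2$.

By (10) and (11), $(\theta-t)/h$ is bounded. The $\varphi_h$ are uniformly Lipschitz and vanish at $0$. Along a subsequence, therefore, $t\to t_0$, $(\theta-t)/h\to\xi$, and $\varphi_h\to\varphi$ locally uniformly.

From now on, $k$ and $\mu$ denote their values at $t_0$. By (11), $\xi$ minimizes $e^{-kx}(\varphi(x)-\mu/k)$ over $\mathbb R$. With $y=\varphi(\xi)$ and $u=\mu-ky$, this reads
$$\varphi(x)\ge\big(\mu-ue^{k(x-\xi)}\big)/k,\qquad\text{with equality at }x=\xi. \tag{12}$$
The right side has derivative $-u$ at $\xi$. Comparing difference quotients on both sides of $\xi$ gives $u\in[w_0,w_1]$. By (11), $\hat u\to u$. Consequently,
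$$\frac{t-\psi(\theta,\rho)}h\to D-\frac{1-\eta}2,\qquad D:=-\xi-\frac yu .$$
We reach a contradiction once we show $-\eta/2<D<1-\eta/2$.

**Step 4: bounding $D$.** If $t_0\in U$, then $|y|\le w_1/k$ and $|\xi|\le|y|/w_0$. Hence $|D|\le2w_1/(w_0k)\le2\eta/5$, as required.

Otherwise, write $m=m(t_0)$ and $M=M(t_0)$. For $x$ in a bounded set, (R2) shows that only distributions with $\gamma(P)=t-O(h)$ matter in the supremum defining $\varphi_h(x)$. For these, (R3) gives, uniformly,
$$\frac{v(t+hx,P)}h=w(\gamma(P),P)\Big(\frac{\gamma(P)-t}h-x\Big)+o(1).$$
By Lemma 1, $w(\gamma(P),P)\in[m-o(1),M+o(1)]$. So $\varphi$ is convex, with slopes in $[-M,-m]$.

By (12), $-u$ is then a subgradient of $\varphi$ at $\xi$. Thus $0=\varphi(0)\ge y+u\xi$, which says that $D\ge0$. Moreover, $y=-u'\xi$ for some $u'\in[m,M]$. By the inequality of arithmetic and geometric means,
$$kD=(\mu-u)\Big(\frac1{u'}-\frac1u\Big)=\frac\mu{u'}+1-\frac\mu u-\frac u{u'}\le\Big(\sqrt{\mu/u'}-1\Big)^2 .$$
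Our choice of $\mu$ gives $\sqrt{\mu/m}=1+\sqrt{\kappa(m,M)}$ and $\sqrt{\mu/M}=1-\sqrt{\kappa(m,M)}$. Hence $0\le D\le\kappa(m,M)/k\le1-\eta$. ∎

**Corollary 1 (The exact price).** *For every regular property,*
$$\lim_{\varepsilon\to0}2\varepsilon\log\big(1/\delta_\gamma(\varepsilon)\big)=K(\gamma).$$
*Moreover, the following are equivalent, and they imply $\delta_\gamma(\varepsilon)\ge c\varepsilon^2$ for some $c>0$:*

1. *$K(\gamma)=0$.*
2. *$F(\gamma(P))=\mathbb E_{Z\sim P}[X(Z)]$ on $\mathbb P$, for a bounded $X$ and an increasing bi-Lipschitz $F$ on $[a,b]$.*
3. *$\bar\gamma$ is elicitable.*

*Proof.* The limit follows from Propositions 1 and 2. Proposition 1 also shows that statement 3 implies statement 1.

Assume statement 1. Then $m=M$ on $(a,b)\setminus N$. For such $\theta$, the affine function $w(\theta,\cdot)-m(\theta)$ vanishes wherever $v(\theta,\cdot)$ does, and $v(\theta,\cdot)$ takes both signs. Hence $w=m+\nu v$ for some number $\nu(\theta)$. Evaluating at two fixed distributions on different levels shows that $\nu$ is bounded and measurable.

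With $E(\theta)=\exp\int_a^\theta\nu$, we get $\partial_\theta(Ev)=-Em$. Integration gives $v(a,P)=\int_a^{\gamma(P)}Em$, which is statement 2.

Assume statement 2. Subtract a common constant from $F$ and $X$ so that $F<0$. The bounded loss $F(\theta)^2-2F(\theta)X(z)$ then has worst-case risk
$$\big(F(\theta)-F(\bar\gamma(\mathcal P))\big)^2-F(\bar\gamma(\mathcal P))^2 .$$
This gives statement 3 and the quadratic tolerance. ∎

So the entropic example of [BD25] extends exactly to transformed expectations. For every other regular property, a uniform error bound in terms of the excess minimax risk $\delta$ is at best $(K(\gamma)+o(1))/(2\log(1/\delta))$.

**Example 3 (Quantiles).** Fix $\alpha\in(0,1)$ and $0<m<M\le\min(\alpha,1-\alpha)$. Consider the distribution functions $F$ on $\mathbb R$ with $F(0)\le\alpha\le F(1)$ whose restriction to $[0,1]$ has a $1$-Lipschitz derivative with values in $[m,M]$.

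The $\alpha$-quantile in $[0,1]$ is regular. Take $V(\theta,z)=\alpha-\mathbf 1\{z\le\theta\}$, continued with slope $-m$ outside $[0,1]$. Densities that are constant on $[0,1]$ attain both $m$ and $M$ at every level, so $K=\kappa(m,M)$.

**Example 4 (Expectiles).** Let $\tau\in(\frac12,1)$, and let $\gamma$ be the $\tau$-expectile on all distributions on $[0,1]$. Here $V(\theta,z)=\max\{\tau(z-\theta),(1-\tau)(z-\theta)\}$. Its kinks are not confined to a finite set, but the limit in Corollary 1 still exists and equals $\kappa(1-\tau,\tau)$.

For the lower bound, restrict to distributions on $\{0,\frac1n,\dots,1\}$. There $\gamma$ is regular, with $w=1-\tau+(2\tau-1)P(Z>\theta)$. Fix an irrational $\theta\in(0,1)$, and consider the distributions with expectile $\theta$ supported on $\{0,\lceil n\theta\rceil/n\}$ and on $\{\lfloor n\theta\rfloor/n,1\}$. Their values of $w$ tend to $\tau$ and $1-\tau$, respectively. By dominated convergence, the constants $K$ tend to $\kappa(1-\tau,\tau)$.

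For the upper bound, $\bar v$ is already convex, with slopes in $[-\tau,\tau-1]$. So the proof of Proposition 2 applies with $U=\emptyset$, $m=1-\tau$ and $M=\tau$.

For instance, the worst-case $0.9$-expectile has tolerance $\exp(-(1+o(1))/(8\varepsilon))$.

### 4.4 Several minimax problems in sequence

A learner could use the solution of one minimax problem to design the next. An *$n$-round protocol* chooses $n$ losses with values in $[0,1]$, each a deterministic function of the earlier reports and each admitting optimal reports. For each loss it receives an arbitrary $\delta$-optimal report for the same unknown IP. It then outputs an estimate of $\bar\gamma$. Let $\varepsilon_n(\delta)$ be the infimum, over protocols, of the worst-case error.

**Proposition 3 (Rounds versus tolerance).** *In Example 1, there are $c,C,\delta_0>0$, depending only on $\beta$, with the following property. For all $n\ge1$ and $0<\delta\le\delta_0$, writing $L=\log(1/\delta)$,*
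$$\Big(\frac cL\Big)^n12^{-n(n-1)}\ \le\ \varepsilon_n(\delta)\ \le\ \max\Big\{\Big(\frac CL\Big)^n2^{-n(n-1)},\ \delta^{1/8}\Big\}.$$
*The lower bound uses only IPs with at most $n+1$ elements.*

*Proof.* Take $\delta_0$ small enough that $L\ge\max(8,\beta^{-2})$.

**Lower bound.** Use the coordinates $(1/u,\gamma)$. Dividing an affine inequality in $(u,y)$ by $u$ shows that sublevel sets of risks remain half-planes, possibly degenerate. Put $W_0=\min(4,1/\beta)-1$ and $W_i=12^{-i}W_0$.

After round $i$, the adversary holds a set $\mathcal P_i$ of at most $i$ points and a rectangle $B_i$ of width $W_i$ and height $H_i$. The sets $\mathcal P_i$ increase, the rectangles decrease, and two conditions hold:

- No point of $\mathcal P_i$ has a level above the bottom of $B_i$.
- For $j\le i$, the risk of the $j$-th answer on $\mathcal P_i\cup B_i$ is at most $\delta$ plus the minimax value of $\mathcal P_j$ under the $j$-th loss.

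All answers are then $\delta$-optimal for every IP between $\mathcal P_i$ and $\mathcal P_i\cup B_i$. Start with $\mathcal P_0=\emptyset$ and $B_0=[1,1+W_0]\times[0,1]$.

Given the next loss, put $T=13\cdot36^2L/W_i^2$ and $h=H_i/(5T)$. Let $t$ be the level at which the top fifth of $B_i$ begins. In the affine coordinates $(u,(y-tu)/h)$, this fifth is a trapezoid $\Omega$ as in Lemma 2. It has $1+W_i/4\le\sigma^2\le4$, so $\sqrt\kappa\ge W_i/36$ and $\kappa T\ge13L$.

For $p\in S$, choose an optimal report for $\mathcal P_i\cup\{p\}$ and let $g_p$ be its risk. Let $A_p$ be the half-plane on which $g_p\le\max_{\mathcal P_i\cup\{p\}}g_p+\delta$. We claim that some $A_p$ contains a point of $B_i$ at level $\gamma(p)+h$.

Suppose not. Then (P2) holds, and hence so does (3). Let $p\in S$, $q=[u_j,x]\in S$ and $P\in\mathcal P_i$. We have $P=[u',x']$ with $u'\in[\frac14,1]$ and $x'\le-4T$. By (2) and (3),
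$$g_q(p)-g_q(P)\ge s_q\Big(-x+\frac{4T+x}4-\kappa^{-1/2}\Big)\ge s_q\Big(\frac T4-\kappa^{-1/2}\Big)\ge0 .$$
So the maximum of every $g_q$ over $\mathcal P_i\cup\{p\}$ is attained at $p$, and optimality gives (P1). Lemma 2 now yields $e^{-L}\le e^{-13L+11}$, a contradiction.

The adversary takes $p$ from the claim, answers with its report, and sets $\mathcal P_{i+1}=\mathcal P_i\cup\{p\}$. The formulas for $u_1,u_2$ place $p$ at distance at least $W_i/(2\sigma+2)\ge W_i/6$ from both vertical sides of $B_i$.

The half-plane $A_p$ contains a segment in $B_i$ from $p$ to level $\gamma(p)+h$. It therefore contains either all points horizontally to the left of that segment or all points to its right. The lower half of the segment stays at distance at least $W_i/12$ from both sides. Hence $A_p\cap B_i$ contains a rectangle $B_{i+1}$ of width $W_i/12$, with levels $[\gamma(p),\gamma(p)+h/2]$.

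Both conditions are preserved, and $H_{i+1}=H_i/(10T)=c'\,144^{-i}H_i/L$ for a constant $c'>0$. After $n$ rounds, adding a top point of $B_n$ to $\mathcal P_n$ keeps all answers valid and raises $\bar\gamma$ by $H_n$. So the error is at least $H_n/2=\frac12(c'/L)^n12^{-n(n-1)}$.

**Upper bound.** Closing the IP changes neither $\bar\gamma$ nor any worst-case risk. So let $P^*$ attain $t^*=\bar\gamma(\mathcal P)$, and let $u^*$ be its $u$-coordinate.

After $i$ rounds, the protocol knows an interval $[t_0,t_0+H]\ni t^*$ with $H\le1$. It also knows a subinterval of $[\beta,1]$ containing $u^*$, with midpoint $\mu$ and length $D\le2^{-i}$. It stops if $H\le\delta^{1/8}$.

Otherwise, put $\lambda=L/(8H)\ge1$ and $\theta_0=t_0-1/(\beta\lambda)$. For $\theta\in[\theta_0,\,t_0+H+1/(\beta\lambda)]$ and $\rho\in[0,1]$, use the loss
$$\ell((\theta,\rho),z)=2\rho e^{-\lambda(\theta-\theta_0)}\big(\lambda V(\theta,z)-\mu\big)+\rho^2,$$
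rescaled to $[0,1]$. The unscaled loss is $O(\lambda)$, so the answer has unscaled excess risk $O(\lambda\delta)$.

Here $\bar v$ is convex on $\mathbb R$, with slopes in $[-1,-\beta]$. The function $G(\theta)=e^{-\lambda(\theta-\theta_0)}(\lambda\bar v(\theta)-\mu)$ is positive far to the left, negative at $t^*$, and tends to zero on the right. It therefore has a global minimizer $\theta_1$.

Put $u=\mu-\lambda\bar v(\theta_1)$. As in (12), $-u$ is a subgradient of $\bar v$ at $\theta_1$. Hence $u\in[\beta,1]$ and $|\theta_1-t^*|\le1/(\beta\lambda)$, so $\theta_1$ lies in the report range. Moreover,
$$G_*:=-G(\theta_1)=ue^{-\lambda(\theta_1-\theta_0)}\in[\beta e^{-2/\beta}\delta^{1/8},\,1].$$

With $\xi=\lambda(\theta-\theta_1)$, the subgradient inequality gives $G(\theta)\ge-G_*(1+\xi)e^{-\xi}$. The excess risk is therefore at least
$$(\rho-G_*)^2+2\rho G_*\big(1-(1+\xi)e^{-\xi}\big).$$
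Since $\lambda\delta/G_*^2=O(\delta^{1/2})$, both $\rho/G_*-1$ and $\xi$ are $O(\delta^{1/4})$.

The protocol computes $\hat u=\rho e^{\lambda(\theta-\theta_0)}$ and $\hat t=\theta+(\mu-\hat u)/(\lambda\hat u)$. These are within a known $\zeta=O(\delta^{1/4})$ of $u$ and of $t'=\theta_1+(\mu-u)/(\lambda u)$, respectively.

The definition of $\bar v$ and the subgradient inequality give $u^*(t^*-\theta_1)\le\bar v(\theta_1)\le u(t^*-\theta_1)$. It follows that
$$0\le t^*-t'\le\frac{(\mu-u)(u-u^*)}{\lambda uu^*}.$$
In particular, $u$ lies between $\mu$ and $u^*$, and
$$t^*-t'\le\frac{\min\{D^2/16,\ |\mu-u|\}}{\lambda\beta^2}.$$

If $|\hat u-\mu|\le\zeta$, then $|\hat t-t^*|=O(\zeta)\le\delta^{1/8}$ for small $\delta_0$, and the protocol stops. Otherwise, $\hat u-\mu$ has the sign of $u^*-\mu$, so the interval for $u^*$ can be halved. The new interval for $t^*$ has length
$$H'=\frac{D^2H}{2\beta^2L}+2\zeta .$$
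For small $\delta_0$ we have $4\zeta\le\delta^{1/8}$. Hence either $H'\le\delta^{1/8}$ or $H'\le4^{-i}H/(\beta^2L)$. Multiplying over the rounds proves the bound. ∎

**Corollary 2.** *In Example 1, for fixed $n$, the best tolerance that permits accuracy $\varepsilon$ in $n$ rounds is $\exp(-\Theta(\varepsilon^{-1/n}))$. With tolerance $\delta=\varepsilon^q$, for any fixed $q>8$, the optimal number of rounds is $\Theta(\sqrt{\log(1/\varepsilon)})$.*

*Proof.* Solve the bounds of Proposition 3 for $L$ and for $n$, respectively. ∎

## 5 Conclusion and open questions

Every regular property can be learned on a precise probability with quadratic tolerance. For worst-case values over an IP, this remains true only for transformed expectations. In all other cases the best tolerance is exponentially small, with exponent $K(\gamma)/(2\varepsilon)$, although the level-set conditions of [BD25] hold. Larger report spaces and non-convex losses do not change the exponent. For upper conditional probabilities, no bounded number of adaptive rounds restores a polynomial tolerance.

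These results concern what a nearly minimax-optimal report can certify. They are not sample-complexity bounds for procedures that inspect each distribution separately.

Several questions remain. What is the exact constant for two or more rounds? Do randomized protocols obey the same trade-off? What replaces $K(\gamma)$ for quasi-concave properties with curved level sets, such as a conditional variance?

## References

- [Aum75] R. J. Aumann. Values of markets with a continuum of traders. *Econometrica* 43, 1975.
- [BD25] J. Bailie and R. Derr. Property elicitation on imprecise probabilities. arXiv:2507.05857, 2025.
- [Bir57] G. Birkhoff. Extensions of Jentzsch's theorem. *Transactions of the AMS* 85, 1957.
- [CR17] C. Connell and E. B. Rasmusen. Concavifying the quasiconcave. *Journal of Convex Analysis* 24, 2017.
- [dF49] B. de Finetti. Sulle stratificazioni convesse. *Annali di Matematica Pura ed Applicata* 30, 1949.
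- [Din67] W. Dinkelbach. On nonlinear fractional programming. *Management Science* 13, 1967.
- [Fen53] W. Fenchel. *Convex Cones, Sets and Functions*. Lecture notes, Princeton, 1953.
- [FK21] R. Frongillo and I. A. Kash. Elicitation complexity of statistical properties. *Biometrika* 108, 2021.
- [FW24] C. Fröhlich and R. C. Williamson. Scoring rules and calibration for imprecise probabilities. arXiv:2410.23001, 2024.
- [GD04] P. D. Grünwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics* 32, 2004.
- [GJ59] O. Gross and S. M. Johnson. Sequential minimax search for a zero of a convex function. *Mathematics of Computation* 13, 1959.
- [Gne11] T. Gneiting. Making and evaluating point forecasts. *Journal of the American Statistical Association* 106, 2011.
- [Kan74] Y. Kannai. Approximation of convex preferences. *Journal of Mathematical Economics* 1, 1974.
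- [Mon10] P. K. Monteiro. A class of convex preferences without concave representation. *Revista Brasileira de Economia* 64, 2010.
- [NY83] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- [Osb85] K. H. Osband. *Providing Incentives for Better Cost Forecasting*. PhD thesis, University of California, 1985.
- [Ren13] P. J. Reny. A simple proof of the nonconcavifiability of functions with linear not-all-parallel contour sets. *Journal of Mathematical Economics* 49, 2013.
- [Rig18] M. B. Righi. A theory for combinations of risk measures. arXiv:1807.01977, 2018.
- [Root26] *Minimax-optimal root finding for monotone concave functions*. arXiv:2612.46638.
- [Sch+25] M. J. Schervish, T. Seidenfeld, R. Gong, J. B. Kadane and R. B. Stern. Elicitation for sets of probabilities and distributions. *ISIPTA*, 2025.
- [SCM25] A. Singh, S. L. Chau and K. Muandet. Truthful elicitation of imprecise forecasts. arXiv:2503.16395, 2025.
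- [Ste07] I. Steinwart. How to compare different loss functions and their risks. *Constructive Approximation* 26, 2007.
- [Ste+14] I. Steinwart, C. Pasin, R. Williamson and S. Zhang. Elicitation and identification of properties. *COLT*, 2014.
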